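# The Optimal Limiting Angle for High Dimensional Binary Discrimination with Known Noise Can Increase with the Class Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two classes of fixed sizes $m$ and $n$ in dimension $d\to\infty$, with an asymptotic geometric representation and means at distance about $cd^{1/2}$. The normal vectors of four standard discrimination methods make the limiting angle $\arccos(c/(c^2+\tau)^{1/2})$ with the difference of the means, where $\tau=\sigma^2/m+\sigma^2/n$. We study how far $\tau$ can be reduced, in the minimax sense, by translation invariant methods that know the noise law. For $m=n\ge2$, every nondecreasing function of $c$ with values in $[0,2\sigma^2/n]$ is the exact optimum, at its continuity points, for some asymptotically isotropic Gaussian mixture noise. In particular, a consistent method can exist below a prescribed separation while the four inconsistent methods are optimal above it. Conversely, no other monotone function occurs, and for no other sample sizes do all nondecreasing functions occur. For squared error, the possible limits of the optimal $\tau$ as $c\to\infty$ are exactly $a_m/m+a_n/n$ with $\sigma^2=a_1\ge a_2\ge\dots\ge0$.

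## 1 Introduction

Hall et al. (2005) and Ahn et al. (2007) gave conditions under which high dimension, low sample size (HDLSS) data approach the vertices of a regular simplex. Bolivar-Cime and Cordova-Rodriguez (2018), extending Bolivar-Cime and Marron (2013), used this representation to compare Mean Difference, Support Vector Machine, Distance Weighted Discrimination and Maximal Data Piling. Suppose that the difference $v_d$ of the class means satisfies $\|v_d\|d^{-1/2}\to c$. They proved that the angle between $v_d$ and the normal vector of each method converges in probability to

$$\arccos\Big(\frac{c}{(c^2+\gamma\sigma^2)^{1/2}}\Big),\qquad \gamma=\frac1m+\frac1n, \tag{1}$$

where $\sigma^2$ is the average noise variance. The limit decreases from $\pi/2$ to $0$ as the classes move apart.

Related work treats bias correction (Nakayama et al. (2017)), spiked covariance matrices (Chang et al. (2021), Nakayama (2026)) and empirical Bayes rules (Greenshtein and Park (2009)). Here we keep the geometric representation, assume nothing about the direction of $v_d$, and ask what can replace (1) when the method is the best one for the given noise.

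For spherical Gaussian noise the constant $\gamma\sigma^2$ is optimal in mean squared error, by Pinsker (1980). For other laws, the closest statistical results that we know concern the estimation of an unrestricted location parameter. Kagan et al. (2013) proved that $n$ times the variance of the Pitman estimator is nonincreasing in $n$. Gupta et al. (2022) described univariate laws that behave like a Gaussian for small samples and allow much better estimates for large ones. The separation $c$ plays no role in these results.

We show that the optimal constant can depend on $c$, and that for $m=n\ge2$ it can be an arbitrary nondecreasing function bounded by $\gamma\sigma^2$. The optimal angle can then jump upwards from $0$ to the value (1). This cannot happen when the noise entries are independent with a fixed common law. We also prove restrictions that hold for every noise satisfying the conditions of Section 2.1, and we determine the possible dependence on the sample sizes for large $c$.

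The examples use ideas from information theory. The noise is a random superposition code (Cover (1972)) arranged on a tree. For Gaussian channels it is known that the estimation error of such codes has phase transitions (Merhav et al. (2010), Bustin and Shamai (2013)). We use nearest neighbor decoding as in Lapidoth (1996), and reduce a random code to polynomially many fixed codes as in Ahlswede (1978). The lower bound is a form of channel resolvability (Han and Verdú (1993), Frey et al. (2017)). In our problem $v_d$ acts as a jammer, all observations must have one common law, and every direction that a method might choose must be controlled. We therefore prove the coding statements that we need.

Section 2 defines the optimal limiting angle. Section 3 contains the examples and Section 4 the general restrictions. Proofs are in Section 5 and conclusions in Section 6.

## 2 Geometric representation and optimal angles

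### 2.1 The data

A *noise sequence* consists of laws $P_d$ on $\mathbb R^d$, each with a density, mean zero and covariance matrix $\Sigma_d$, such that for $Z\sim P_d$ and some $\sigma>0$

$$\frac{\|Z\|^2}{d}\xrightarrow{P}\sigma^2,\qquad \frac{\operatorname{tr}\Sigma_d}{d}\to\sigma^2,\qquad \frac{\|\Sigma_d\|}{d}\to0. \tag{2}$$

Matrix norms are operator norms unless indicated otherwise. Let $N=m+n$ and let $Z_1,\dots,Z_N$ be independent with law $P_d$. We observe

$$X_i=v+Z_i\quad(i\le m),\qquad Y_j=Z_{m+j}\quad(j\le n).$$

Since $E\langle Z_1,Z_2\rangle^2=\operatorname{tr}\Sigma_d^2=o(d^2)$, we have $\|Z_1-Z_2\|^2/d\to2\sigma^2$ in probability. Thus both hypotheses of Theorem 3.1 of Bolivar-Cime and Cordova-Rodriguez (2018) hold for every sequence $v_d$, and the four methods have the limit (1).

### 2.2 The optimal limiting angle

A *method* is a possibly randomized unit vector $w$, computed from the data, that is unchanged when one vector is added to all observations. The four methods have this invariance, which prevents use of the normalization $EY_j=0$. A method may depend on $P_d$ and on the approximate value of $\|v\|$.

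For a compact interval $\Delta\subset(0,\infty)$ put

$$p_d(\Delta,\theta)=\inf_w\ \sup_{\|v\|d^{-1/2}\in\Delta}P\{\operatorname{Angle}(w,v)>\theta\}.$$

**Definition 2.1** *The number $\theta^*$ is the optimal limiting angle at $(m,n,c)$ if the following hold as $d\to\infty$.*

*(i) For each $\theta>\theta^*$, $p_d(\Delta,\theta)\to0$ for some $\Delta$ with $c$ in its interior.*

*(ii) For each $\theta<\theta^*$, $p_d(\Delta,\theta)\to1$ for every such $\Delta$.*

In particular, if $\theta^*=0$ then some sequence of methods is consistent for all $v_d$ with $\|v_d\|d^{-1/2}\to c$.

## 3 Asymptotic behavior of the optimal normal vectors

For $0\le b<\sigma^2$, let $\mathcal N(\sigma^2,b)$ be the class of noise sequences such that $\|\Sigma_d-\sigma^2\mathrm I_d\|\to0$ and $P_d$ is a finite Gaussian location mixture whose components have covariance at least $b\mathrm I_d$. When $b>0$ the noise contains an independent white Gaussian term of fixed variance.

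**Theorem 3.1** *Let $m=n\ge2$ and $0\le b<\sigma^2$, and let $\tau:(0,\infty)\to[\gamma b,\gamma\sigma^2]$ be nondecreasing. There is a noise sequence in $\mathcal N(\sigma^2,b)$ whose optimal limiting angle, at every continuity point $c$ of $\tau$, is*

$$\arccos\Big(\frac{c}{(c^2+\tau(c))^{1/2}}\Big). \tag{3}$$

Taking $b=0$ and a function with one jump gives the following.

**Corollary 3.1** *Let $m=n\ge2$ and $c_*>0$. There is a noise sequence with $\|\Sigma_d-\sigma^2\mathrm I_d\|\to0$ whose optimal limiting angle is $0$ for $c<c_*$ and is (1) for $c>c_*$.*

For example, with $\sigma=1$, $m=n=20$ and $c_*=0.1$, the optimal angle jumps from $0$ to about $72$ degrees. The jump approaches a right angle as $c_*\to0$.

The same construction controls the dependence on the sample sizes.

**Theorem 3.2** *Let $0\le b<\sigma^2$ and $\sigma^2=a_1\ge a_2\ge\dots\ge b$. There is a single noise sequence in $\mathcal N(\sigma^2,b)$ whose optimal limiting angle, for all $m,n\ge1$ and all $c\ge\sigma$, is (3) with $\tau=a_m/m+a_n/n$.*

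We now describe the noise, taking $\sigma=1$. Fix *levels* $1=t_0>t_1>\dots>t_K>0$ and *rates* $r_1,\dots,r_K>0$. For large $d$ let $q=\lceil d^{1/2}\rceil$ and $D=d-4q$.

A *random tree* has depth $K$, and each node at depth $k-1$ has $\lceil e^{r_kD}\rceil$ children. Each node at depth $k\ge1$ carries an independent $N(0,(t_{k-1}-t_k)\mathrm I_D)$ vector. Draw $H=q^4$ independent trees, indexed by *labels* $h\in\{1,\dots,q\}^4$, and keep them fixed. To generate $Z$, choose uniformly a label $h$ and a leaf of tree $h$.

- The first $D$ coordinates are the sum of the vectors on the path to that leaf, plus independent $N(0,t_K\mathrm I_D)$ noise.
- The last $4q$ coordinates are $(\log d)(e_{h_1},\dots,e_{h_4})$ plus independent $N(0,\mathrm I_{4q})$ noise, where $e_1,\dots,e_q$ is the standard basis of $\mathbb R^q$.

Finally subtract the mean, which affects no method.

The last coordinates reveal which tree each observation uses. A method can then identify and remove the top layers of the noise. The next lemma says how many layers can be removed, and that the remaining ones are as harmful as Gaussian noise. With $\rho_k=r_1+\dots+r_k$ and $\rho_0=0$, define

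$$F_s(k,l)=m\rho_k+n\rho_l+\frac{m-1}2\log t_k+\frac{n-1}2\log t_l+\frac12\log\Big(s+\frac{t_k}m+\frac{t_l}n\Big). \tag{4}$$

**Lemma 3.1** *Fix $s>0$. Suppose that $(k,l)$ is the unique minimizer of $F_s$ on $\{0,\dots,K\}^2$, or that $m=n$ and $(k,l)$ is its unique minimizer on the diagonal. Suppose also that $k=0$ if $m=1$, and $l=0$ if $n=1$. Put $\tau=t_k/m+t_l/n$. The following limits hold in probability with respect to the trees.*

*(a) $p_d([c_1,c_2],\theta)\to0$ if $c_2^2\le s$ and $\theta>\arctan(\tau^{1/2}/c_1)$.*

*(b) $p_d([c_1,c_2],\theta)\to1$ if $c_1^2<s<c_2^2$ and $\theta<\arctan((\tau/s)^{1/2})$.*

*(c) $\|\Sigma_d-\mathrm I_d\|\to0$ and $E\min\{1,|\,\|Z\|^2/d-1|\}\to0$. This part needs no assumption on $F_s$.*

## 4 Restrictions that hold for every noise sequence

For a general noise sequence the threshold in Definition 2.1 need not exist, so we use squared error. Let

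$$R_d(\Delta)=\inf_{\hat v}\ \sup_{\|v\|d^{-1/2}\in\Delta}d^{-1}E\|\hat v-v\|^2,$$

where $\hat v$ ranges over translation invariant estimators. Pass to a subsequence of dimensions along which $R_d(\Delta)$ converges for all $m,n$ and all $\Delta$ with rational endpoints. Let $R(m,n,c)$ be the infimum of these limits over the intervals with $c$ in their interior. Define $\tau(m,n,c)$ by

$$R(m,n,c)=\frac{c^2\,\tau(m,n,c)}{c^2+\tau(m,n,c)}. \tag{5}$$

The estimator $c^2(\bar X-\bar Y)/(c^2+\gamma\sigma^2)$ shows that $0\le\tau(m,n,c)\le\gamma\sigma^2$.

If the optimal limiting angle $\theta^*$ exists, it is (3) with this $\tau$. Indeed, multiplying a method that attains an angle $\theta>\theta^*$ by $cd^{1/2}\cos\theta$ gives $R\le c^2\sin^2\theta$. In the other direction, an estimator whose angle with $v$ exceeds $\theta\in(0,\pi/2)$ has error at least $\|v\|\sin\theta$. Hence $R=c^2\sin^2\theta^*$.

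**Theorem 4.1** *For every noise sequence and every such subsequence, there are numbers $\sigma^2=a_1\ge a_2\ge\dots\ge0$ such that the following hold for all $m,n$.*

*(i) $\tau\big(m,n,(c_1^2+c_2^2)^{1/2}\big)\ge\min\{\tau(m,n,c_1),\tau(m,n,c_2)\}$ for all $c_1,c_2>0$.*

*(ii) $\sup_c\tau(m,n,c)=\lim_{c\to\infty}\tau(m,n,c)=a_m/m+a_n/n$.*

*(iii) $a_{m+1}/(m+1)\le R(m,n,\sigma)$.*

By (i), the values of $c^2$ at which the constant in (1) is optimal form a set closed under addition. Part (ii) and Theorem 3.2 characterize the possible limits as $c\to\infty$. The monotonicity of $a_n$ is an analogue of the theorem of Kagan et al. (2013), but here $d\to\infty$ before the parameter becomes unrestricted.

**Corollary 4.1** *A monotone function $\tau$ for which (3) is the optimal limiting angle at all continuity points must be nondecreasing. Every nondecreasing function with values in $[0,\gamma\sigma^2]$ occurs in this way if and only if $m=n\ge2$.*

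The first claim follows from (ii). If $m=n=1$, then (ii) excludes $\tau\equiv0$. If $m<n$ and $\tau(m,n,\sigma)=0$, then $a_n=0$ by (iii), so $\tau(m,n,c)\le\sigma^2/m$ for all $c$. This excludes a jump from $0$ to $\gamma\sigma^2$ at $c=2\sigma$. The case $m>n$ is symmetric, and Theorem 3.1 gives the remaining implication.

**Remark 4.1** If the entries of $Z$ are independent with a fixed common law, then $R(m,n,c)/c^2$ is continuous and nonincreasing in $c$ (see Section 5.4). Corollary 3.1 is therefore impossible for such noise.

## 5 Technical details

### 5.1 Proof of Lemma 3.1

#### 5.1.1 An ideal experiment

In the *ideal experiment* we keep only the first $D$ coordinates, and each observation uses its own independent random tree, which is shown to the method. Probabilities include the randomness of these $N$ trees.

Let $C$ be an $(N-1)\times N$ matrix with orthonormal rows orthogonal to $\mathbf 1_N$. Let $O$ be $C$ times the $N\times D$ data matrix, so that methods use the data only through $O$. Let $\iota\in\mathbb R^N$ be the indicator of the first class. For a vector of depths $\mathbf k\in\{0,\dots,K\}^N$ define

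$$\Gamma_{\mathbf k}=C\big(\operatorname{diag}(t_{k_1},\dots,t_{k_N})+s\iota\iota^\top\big)C^\top,\qquad F(\mathbf k)=\sum_i\rho_{k_i}+\tfrac12\log\det\Gamma_{\mathbf k}.$$

If $\mathbf k$ equals $k$ on the first class and $l$ on the second, then separating within-class and between-class contrasts gives

$$\det\Gamma_{\mathbf k}=t_k^{m-1}t_l^{n-1}(s+t_k/m+t_l/n)/\gamma.$$

On such vectors $F$ agrees with (4) up to a constant.

Regard $\log\det\Gamma$ as a function of the $N$ entries of the diagonal matrix. Its mixed derivatives are $-(C_i^\top\Gamma^{-1}C_j)^2\le0$, where $C_i$ is column $i$ of $C$. Therefore

$$F(\mathbf k\vee\mathbf l)+F(\mathbf k\wedge\mathbf l)\le F(\mathbf k)+F(\mathbf l),$$

and $F$ has a smallest and a largest minimizer. Both are invariant under permutations within the classes, and under exchange of the classes if $m=n$. By hypothesis they coincide. Thus $F$ has a unique minimizer $\mathbf k^*$, which corresponds to $(k,l)$. We abbreviate it to $*$ in subscripts.

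Let $J$ be the $N$-tuple of leaves actually chosen. For a tuple $j$ of paths, let $x_{\mathbf k}(j)$ be $C$ times the matrix whose row $i$ is the sum of the first $k_i$ vectors on path $j_i$. We say that $j$ has *agreement* $\mathbf k$ if, for each $i$, the last common node of $j_i$ and $J_i$ has depth $k_i$.

Let $f_{\mathbf k}$ be the density of a matrix with $D$ independent $N(0,\Gamma_{\mathbf k})$ columns. Let $M_{\mathbf k}=\exp(D\sum_i\rho_{k_i}+O(1))$ be the number of tuples of nodes at depths $\mathbf k$. Put

$$y_{\mathbf k}=O-x_{\mathbf k}(J),\qquad \Psi_{\mathbf k}=f_{\mathbf k}(y_{\mathbf k})/M_{\mathbf k},\qquad \beta_{\mathbf k}=\iota^\top C^\top\Gamma_{\mathbf k}^{-1}C\iota.$$

For fixed $v$, the matrix $y_{\mathbf k}$ has mean $C\iota v^\top$ and independent Gaussian columns with covariance $\Gamma_{\mathbf k}-sC\iota\iota^\top C^\top$. Hence, uniformly for $\|v\|^2=O(D)$,

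$$\operatorname{tr}(y_{\mathbf k}^\top\Gamma_{\mathbf k}^{-1}y_{\mathbf k})=(N-1)D+(\|v\|^2-sD)\beta_{\mathbf k}+O_p(D^{1/2}).$$

It follows that

$$\log\frac{\Psi_{\mathbf k}}{\Psi_*}=-D\{F(\mathbf k)-F(\mathbf k^*)\}+\tfrac12(\|v\|^2-sD)(\beta_*-\beta_{\mathbf k})+O_p(D^{1/2}). \tag{6}$$

Write $E'$ for expectation given $v$, $J$, $O$ and the vectors on the true paths. Suppose that $j$ has agreement $\mathbf k\le\mathbf l$. Under $E'$, the matrix $x_{\mathbf l}(j)-x_{\mathbf k}(j)$ has independent $N(0,\Gamma_{\mathbf k}-\Gamma_{\mathbf l})$ columns. By convolution,

$$E'f_{\mathbf l}(O-x_{\mathbf l}(j))=f_{\mathbf k}(y_{\mathbf k}). \tag{7}$$

#### 5.1.2 The upper bound

In the ideal experiment, choose the tuple $j$ of nodes at depths $\mathbf k^*$ that maximizes the score $f_*(O-x_*(j))$. A wrong tuple has agreement $\mathbf k\le\mathbf k^*$ with $\mathbf k\ne\mathbf k^*$, and there are at most $M_*/M_{\mathbf k}$ tuples with that agreement. By (7) and Markov's inequality, the conditional probability that one of them reaches the true score is at most $\Psi_{\mathbf k}/\Psi_*$.

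For these $\mathbf k$ we have $\beta_*\ge\beta_{\mathbf k}$. Also $sd-sD=o(D)$. Thus (6) shows that the true nodes are found with probability tending to one, uniformly on the ball $\|v\|^2\le sd$.

Subtract from each observation the vectors on its decoded path, and let $\hat v$ be the difference of the resulting class means. When decoding succeeds, $\hat v-v$ coincides with a $N(0,\tau\mathrm I_D)$ vector. Hence, for each $\delta>0$, the event

$$A(v)=\big\{|\,\|\hat v-v\|^2-\tau d|>\delta d\ \text{ or }\ |\langle\hat v-v,v\rangle|>\delta d\big\}$$

has probability tending to zero uniformly on the ball.

Now return to the $H$ fixed trees, and suppose first that the labels are known. They are distinct with probability $1-O(1/H)$. Given that they are distinct, the probability of $A(v)$ is a U-statistic of order $N$ in the $H$ trees. Its kernel takes values in $[0,1]$, and its mean is the ideal probability. By Hoeffding (1963, Section 5a), such a statistic exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\lfloor H/N\rfloor\varepsilon^2)$.

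The ball has a $d^{-1}$-net with $\exp(O(d\log d))$ points, and $H\ge d^2$. Hence the largest probability of $A(v)$ over the net tends to zero, in probability with respect to the trees. Given the paths, the data are Gaussian with covariance $t_K\mathrm I$. Moving $v$ by $d^{-1}$ therefore changes their law by $O(d^{-1})$ in total variation. The conclusion extends to the whole ball, with $2\delta$ in place of $\delta$.

It remains to read the labels. Subtract from an observation another one of the same class, which cancels $v$. With probability tending to one their labels differ in all four digits, and all Gaussian terms in the last $4q$ coordinates are $o(\log d)$. The largest coordinate in each group of $q$ then gives the corresponding digit of the first observation. A class of size one has depth zero, so its label is not needed.

On the last $4q$ coordinates estimate $v$ by $\bar X-\bar Y$, with squared error $o_p(d)$. For the complete estimator, and uniformly for $\|v\|d^{-1/2}\in[c_1,c_2]$, we obtain

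$$\|\hat v-v\|^2=\tau d+o_p(d),\qquad \langle\hat v-v,v\rangle=o_p(d).$$

Its angle with $v$ is at most $\arctan(\tau^{1/2}/c_1)+o_p(1)$. This proves (a).

#### 5.1.3 The lower bound

In the ideal experiment give $v$ the prior $N(0,s\mathrm I_D)$. Let $\mathcal F$ be generated by $O$, the trees and the true nodes at depths $\mathbf k^*$. Then $y_*$ is $\mathcal F$-measurable. The pair $(v,y_*)$ is jointly Gaussian, and $v_0=E(v\mid y_*)$ satisfies

$$v_0\sim N\Big(0,\frac{s^2}{s+\tau}\mathrm I_D\Big),\qquad v-v_0\sim N\Big(0,\frac{s\tau}{s+\tau}\mathrm I_D\Big). \tag{8}$$

We will show that $\mathcal F$ reveals no direction in which $v-v_0$ is large.

Let $\mathbf K=(K,\dots,K)$. Given $\mathcal F$, a tuple $j$ of leaves below the revealed nodes has posterior probability proportional to $f_{\mathbf K}(O-x_{\mathbf K}(j))/M_{\mathbf K}$. Let $S$ be the sum of these weights. Write $S=\sum_{\mathbf k\ge\mathbf k^*}S_{\mathbf k}$, according to the agreement of $j$ with $J$. Choose $\delta>0$ such that $F(\mathbf k)-F(\mathbf k^*)\ge3\delta$ for all $\mathbf k\ne\mathbf k^*$.

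Given the trees and the revealed nodes, $M_*S$ is the density of $y_*$ at its observed value. Consequently

$$P(S\le e^{-\delta D}\Psi_*)\le e^{-\delta D}\int f_*=e^{-\delta D}.$$

On the other hand, (7) gives $E'S_{\mathbf k}\le\Psi_{\mathbf k}$. Since $\|v\|^2-sD=O_p(D^{1/2})$, (6) and Markov's inequality show that, with probability tending to one, $S_{\mathbf k}\le e^{-2\delta D}\Psi_*$ for all $\mathbf k\ne\mathbf k^*$. Therefore

$$S_*/S\xrightarrow{P}1. \tag{9}$$

Let $v'$ be a fresh draw from the posterior of $v$ given $\mathcal F$. Let $v''$ be a fresh draw from that posterior restricted to tuples with agreement exactly $\mathbf k^*$. By (9) they can be coupled so that $P(v'\ne v'')\to0$.

The law from which $v''$ is drawn depends only on $y_*$, on $J$, and on tree vectors off the true paths. The last two are jointly independent of $(v,y_*)$. Thus $v-v_0$ is independent of $v''-v_0$. Since $v'-v_0$ has the same law as $v-v_0$, we conclude from (8) that $\langle v-v_0,v'-v_0\rangle=O_p(D^{1/2})$. The fourth moment of this inner product is $O(D^4)$, so its second moment is $o(D^2)$.

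Put $G=E[(v-v_0)(v-v_0)^\top\mid\mathcal F]$. Then

$$E\|G\|^2\le E\operatorname{tr}G^2=E\langle v-v_0,v'-v_0\rangle^2=o(D^2).$$

Every $w$ with $\|w\|\le1$, chosen from $\mathcal F$ and independent randomness, satisfies

$$P\big(\langle w,v\rangle>\|v_0\|+\varepsilon D^{1/2}\mid\mathcal F\big)\le\frac{\|G\|}{\varepsilon^2D}.$$

Also $\|v_0\|/\|v\|\to(s/(s+\tau))^{1/2}$ in probability. Hence, for $\theta$ as in (b), the conditional probability of $\langle w,v\rangle\ge\|v\|\cos\theta$ given the trees has an upper bound that does not depend on $w$ and whose mean tends to zero.

In the actual experiment, extend $v$ by zeros and reveal the labels. The last $4q$ coordinates then carry no further information. When the labels are distinct, the $N$ trees used are distributed as in the ideal experiment. By Markov's inequality, the supremum over methods of the Bayes probability of an angle at most $\theta$ tends to zero, in probability with respect to the $H$ trees. The prior satisfies $\|v\|d^{-1/2}\in[c_1,c_2]$ with probability tending to one, and (b) follows.

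#### 5.1.4 The geometric representation

Two paths of a random tree have independent sums unless they share their first edge. Thus the mean and the second moment matrix of the path sums differ from $0$ and $(1-t_K)\mathrm I_D$ by $O(D^2e^{-r_1D})$ in expected squared Frobenius norm. With probability tending to one, these deviations have norm at most $d^{-1}$ for all $H$ trees.

On that event the covariance of the first $D$ coordinates is $\mathrm I_D+O(d^{-1})$, and their covariance with the others is $O(d^{-1}\log d)$. The last $4q$ coordinates have covariance $\mathrm I_{4q}+O(q^{-1}\log^2d)$. Hence $\|\Sigma_d-\mathrm I_d\|\to0$.

Averaged over the trees, the first $D$ coordinates before centering are $N(0,\mathrm I_D)$. The other coordinates and the centering vector have squared norm $o_p(d)$. Markov's inequality completes (c). $\square$

### 5.2 Proofs of Theorems 3.1 and 3.2

By scaling take $\sigma=1$. For each theorem we choose a sequence of systems of levels and rates, indexed by $j\ge2$. Call $(m,n,c)$ *regular* if Lemma 3.1 applies with $s=c^2$ for all large $j$, and its value of $\tau$ converges to the required value as $j\to\infty$.

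CASE 1: Theorem 3.1. Approximate $n\tau(c)/2$, at its continuity points, by nondecreasing step functions as follows. On $[1/j,j]$ round it upwards to the grid $\{b+(1-b)i/j:1\le i\le j\}$. Use the lowest grid value for $c<1/j$ and the value $1$ for $c>j$. Apart from its jump points, the resulting function equals $t_k$ when $s_{k+1}<c^2<s_k$, where

$$1=t_0>\dots>t_K>b,\qquad \infty=s_0>s_1>\dots>s_K>s_{K+1}=0.$$

Define positive rates by

$$2nr_k=(n-1)\log\frac{t_{k-1}}{t_k}+\frac12\log\frac{s_k+2t_{k-1}/n}{s_k+2t_k/n}.$$

Then $F_s(k,k)-F_s(k-1,k-1)$ is strictly increasing in $s$ and vanishes at $s_k$. Thus $(k,k)$ is the unique diagonal minimizer when $s_{k+1}<s<s_k$. All but countably many $c$ are therefore regular.

CASE 2: Theorem 3.2. Take $K=j$ and

$$t_k=b+\Big(1-\frac1j\Big)(a_{k+1}-b)+\frac{(1-b)2^{-k}}j,\qquad r_k=\frac{k}{2(k+1)}\log\frac{t_{k-1}}{t_k}.$$

From (4),

$$F_s(k,l)-F_s(k-1,l)=\frac12\int_{t_k}^{t_{k-1}}\Big(1-\frac m{k+1}-\frac{t/m}{s+t/m+t_l/n}\Big)\frac{dt}t.$$

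This is negative if $k\le m-1$. It is positive if $k\ge m$ and $s\ge1$, because then $1-m/(k+1)\ge1/(m+1)$ while the last fraction is less than $1/(m+1)$. The same argument applies to $l$. For $j\ge\max(m,n)$ the unique minimizer is $(m-1,n-1)$. Hence every $(m,n,c)$ with $c\ge1$ is regular.

In both cases consider the following countable list of requirements, where $c_1,c_2,\theta$ are rational and $\tau$ is the required function.

- The two limits in Lemma 3.1(c).
- $p_d([c_1,c_2],\theta)\to0$ whenever some regular $c\ge c_2$ has $\theta>\arctan(\tau(c)^{1/2}/c_1)$.
- $1-p_d([c_1,c_2],\theta)\to0$ whenever some regular $c\in(c_1,c_2)$ has $\theta<\arctan(\tau(c)^{1/2}/c)$.

By Lemma 3.1, requirement number $i$ holds in probability for system $j$ once $j\ge j_0(i)$. Choose increasing $d_j$ such that, for every $d\ge d_j$, some realization of the trees of system $j$ meets within $1/j$ all requirements with $\max(i,j_0(i))\le j$. Use that realization for $d_j\le d<d_{j+1}$, and standard Gaussian noise in the finitely many remaining dimensions.

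The resulting sequence belongs to $\mathcal N(1,b)$ and meets every requirement. Each $c$ covered by the theorems is a continuity point of $\tau$ and a limit from the right of regular points. Definition 2.1 therefore holds with $\theta^*=\arctan(\tau(c)^{1/2}/c)$, which is (3). $\square$

### 5.3 Proof of Theorem 4.1

In this section all vectors are divided by $d^{1/2}$. Then $\sigma_d^2=E\|Z\|^2\to\sigma^2$, and the covariance of $Z$ tends to zero in norm. Put $u=\bar X-\bar Y=v+W$. By (2), $\|W\|^2\to\gamma\sigma^2$ in probability and $E\|W\|^2\to\gamma\sigma^2$, so the convergence holds in $L^1$. We omit $m,n$ from $R$ and $\tau$.

For a random $V$ independent of the noise, let $\operatorname{mmse}(V)$ be the Bayes risk for estimating $v=V$ from the translation invariant data. We use the minimax theorem in the following form (Strasser (1985, Section 46)). In a dominated experiment with compact action space and bounded loss continuous in the action, the minimax risk is the supremum of the Bayes risks of finitely supported priors.

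Estimators can be projected on a ball, so this applies to $R_d(\Delta)$. For each $c$ there is consequently a *least favorable sequence* $V_d$, with $\|V_d\|\to c$ uniformly and $\operatorname{mmse}(V_d)\to R(c)$.

#### 5.3.1 Two auxiliary lemmas

**Lemma 5.1** *Let $E\|V_d\|^2$ be bounded and let $U_d$ be subspaces of bounded dimension. If $\limsup P\{\operatorname{dist}(V_d,U_d)>c\}\le\eta$, then*

$$\limsup\operatorname{mmse}(V_d)\le R(c)+8\gamma\sigma^2\eta.$$

*Proof.* Fix a rational interval $\Delta$ with $c$ in its interior. Let $\Pi$ be the projection on $U_d$. By averaging over an orthonormal basis, choose a unit vector $e\perp U_d$ with $E\langle V_d,e\rangle^2\to0$.

The point $(\Pi V_d,\|V_d-\Pi V_d\|^2)$ is estimated consistently by $(\Pi u,\|u-\Pi u\|^2-\gamma\sigma^2)$. In a randomly translated grid of mesh $\delta$, the two points lie in the same cell with probability tending to one. For a cell with center $(y,z)$ put

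$$x=-y+(c^2-z)_+^{1/2}e.$$

If $\operatorname{dist}(V_d,U_d)\le c$ and $|\langle V_d,e\rangle|\le\delta$, the true cell gives $\|V_d+x\|^2=c^2+O(\delta)$. Thus $\|V_d+x\|\in\Delta$ when $\delta$ is small.

Compute $x$ from the estimated cell and add it to every $X_i$. Apply a nearly minimax estimator for $\Delta$, and subtract $x$. The true cell is independent of the noise. Hence, on an event of probability at least $1-\eta-o(1)$, the squared error has integral at most $R_d(\Delta)+o(1)$.

Finally project the estimate on the ball with center $u$ and radius $h=(2\gamma\sigma^2)^{1/2}$. When $\|W\|\le h$, the error does not increase and is at most $2h$. Otherwise it is at most $2\|W\|$, which contributes $o(1)$ to the risk. The total risk is at most $R_d(\Delta)+4h^2\eta+o(1)$. $\square$

Applying the lemma with $U_d=\{0\}$ to least favorable sequences shows that $R$ is nondecreasing. It is upper semicontinuous by definition, hence right continuous.

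Let $B_d(n,s)$ be the supremum of the Bayes risks for estimating $\Theta$ from $\Theta+Z_1,\dots,\Theta+Z_n$, over all $\Theta$ independent of $\mathbf Z=(Z_1,\dots,Z_n)$ with $E\|\Theta\|^2\le s$. The sample mean gives $B_d(n,s)\le\sigma_d^2/n$.

**Lemma 5.2** *For every such $\Theta$ and every integer $L\ge1$, some estimator has error $g(\mathbf Z)+h$, where*

$$Eg=0,\qquad E\|g\|^2\le B_d(n,Ls),\qquad E\|h\|^2\le\sigma_d^2/L.$$

*Proof.* Let $\Theta_1=\Theta,\Theta_2,\dots,\Theta_L$ be independent copies, and put $S=\sum_l(\Theta_l-E\Theta)$. Let $\epsilon$ be the error of the posterior mean of $S$ given $S+Z_1,\dots,S+Z_n$. Then $E\epsilon=0$ and $E\|\epsilon\|^2\le B_d(n,Ls)\le\sigma_d^2$.

Add $S-\Theta_1$ to the observations, apply this posterior mean, subtract $S-\Theta_1$, and average over $\Theta_2,\dots,\Theta_L$. This gives an estimator of $\Theta_1$ with error $E(\epsilon\mid\Theta_1,\mathbf Z)$.

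Put $g=E(\epsilon\mid\mathbf Z)$ and $h_l=E(\epsilon\mid\Theta_l,\mathbf Z)-g$. The $h_l$ are projections of $\epsilon$ on mutually orthogonal subspaces of $L^2$, and they have equal norms by symmetry. Hence $LE\|h_1\|^2\le E\|\epsilon\|^2$. $\square$

#### 5.3.2 Addition of squared separations

Let $c^2=c_1^2+c_2^2$. Let $V_1,V_2$ be independent least favorable sequences at $c_1,c_2$, and put $V=V_1+V_2$.

Let $U_d$ be spanned by the eigenvectors of $EV_1V_1^\top$ with eigenvalues above $\delta^3$. Its dimension is bounded for fixed $\delta$. The components of $V_1$ and $V_2$ orthogonal to $U_d$ have an inner product with second moment $O(\delta^3)$. Thus $\operatorname{dist}(V,U_d)^2\le c^2+3\delta$ for large $d$, except with probability $O(\delta)$. Lemma 5.1 and right continuity give

$$\limsup\operatorname{mmse}(V)\le R(c). \tag{10}$$

We may assume that $\min_i\tau(c_i)>0$. Fix $0<t<\min_i\tau(c_i)$, and put $s_i=E\|V_i\|^2$ and $s=s_1+s_2$. For large $d$, the posterior mean of $V_i$ has second moment

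$$s_i-\operatorname{mmse}(V_i)\le s_i^2/(s_i+t).$$

By the Cauchy–Schwarz inequality, every estimator $A$ of $V_i$ with $E\langle A,V_i\rangle=\alpha s_i$ then satisfies

$$E\|A\|^2\ge\alpha^2(s_i+t). \tag{11}$$

Let $T$ be the posterior mean of $V$ minus $EV$, and let $\mathbf Z$ now denote all $N$ noise vectors. Define

$$A_i=EV_i+E(T\mid V_i,\mathbf Z),\qquad \alpha_i=E\langle A_i,V_i\rangle/s_i.$$

Each $A_i$ is an estimator in the experiment $v=V_i$, because it averages $T$ over shifts of the first class. Since $E\langle T,V\rangle=E\|T\|^2$,

$$x:=\alpha_1s_1+\alpha_2s_2=\|EV_1\|^2+\|EV_2\|^2+E\|T\|^2=s-\operatorname{mmse}(V).$$

Assume without loss of generality that $|\alpha_1|\ge|\alpha_2|$. The centered vectors $E(T\mid V_1,\mathbf Z)$ and $E(T\mid V_2)$ are independent. Using Bessel's inequality, then (11) and the Cauchy–Schwarz inequality, we get

$$x\ge E\|A_1\|^2+E\|E(A_2\mid V_2)\|^2\ge\alpha_1^2(s_1+t)+\alpha_2^2s_2\ge(x/s)^2(s+t).$$

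Therefore $\operatorname{mmse}(V)=s-x\ge st/(s+t)$. Together with (10) this gives $\tau(c)\ge t$, which proves (i).

Let $R(\infty)=\lim_{c\to\infty}R(c)$. By (5), $\tau(c)\to R(\infty)$. By (i) and induction, $\tau(L^{1/2}c)\ge\tau(c)$ for every integer $L\ge1$. Hence

$$\sup_c\tau(c)=\lim_{c\to\infty}\tau(c)=R(\infty). \tag{12}$$

#### 5.3.3 Dependence on the sample sizes

Pass to a further subsequence along which $B_d(n,s)$ converges for all positive integers $n,s$. This does not change $R$. Define

$$a_n=n\lim_{s\to\infty}\lim_dB_d(n,s)\le\sigma^2.$$

If $\Theta$ is a sum of $L$ independent copies of $Z$, then $E(\Theta\mid\Theta+Z_1)=L(\Theta+Z_1)/(L+1)$ by symmetry. The risk is $L\sigma_d^2/(L+1)$, so $a_1=\sigma^2$.

With $n+1$ observations, average the estimator of Lemma 5.2 over the $n+1$ subsamples of size $n$. We use the variance drop inequality (Kagan et al. (2013, Lemma 1)), applied to each coordinate. It says that centered functions $g_i$ of $n+1$ independent variables, with $g_i$ not depending on variable $i$, satisfy $E\|\sum g_i\|^2\le n\sum E\|g_i\|^2$. This gives

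$$B_d(n+1,s)^{1/2}\le\Big(\frac n{n+1}B_d(n,Ls)\Big)^{1/2}+\frac{\sigma_d}{L^{1/2}}.$$

Letting $d$, $L$ and $s$ tend to infinity in this order gives $a_{n+1}\le a_n$.

Next let $V$ be least favorable at $c$, and let $\bar Z_+,\bar Z_-$ be the noise means of the two classes. The vectors $X_i-\bar Y$ form a sample with location $\Theta_+=V-\bar Z_-$, which is independent of their noise. Likewise the vectors $Y_j-\bar X$ have location $\Theta_-=-V-\bar Z_+$. Apply Lemma 5.2 to both samples. Since $V=\Theta_+-\Theta_--u$, we obtain a translation invariant estimator of $V$ with error $g_+-g_-+h_+-h_-$. The vectors $g_+$ and $g_-$ are independent and centered. Letting $d$ and then $L$ tend to infinity gives $R(c)\le a_m/m+a_n/n$.

For the reverse inequality, let $\Theta_+,\Theta_-$ be independent and attain $B_d(m,s)$ and $B_d(n,s)$ up to $o(1)$. Put $V=\Theta_+-\Theta_-$. The translation invariant data are a function of the two independent samples $\Theta_++Z_i$ and $\Theta_-+Z_{m+j}$. Hence

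$$\operatorname{mmse}(V)\ge B_d(m,s)+B_d(n,s)-o(1).$$

Apply Lemma 5.1 with $U_d=\{0\}$ and $\eta=4s/c^2$. Letting $c$ and then $s$ tend to infinity gives $R(\infty)\ge a_m/m+a_n/n$. With (12), this proves (ii).

Finally, from $m+1$ observations $\Theta+Z_0,\dots,\Theta+Z_m$ form $X_i=Z_i-Z_0$, and simulate $Y_1,\dots,Y_n$ from the noise law. This is the two-class experiment with $V=-Z_0$. An estimator of $V$ yields one of $\Theta$ with the same error. Since $\|Z_0\|\to\sigma$ in probability, Lemma 5.1 and right continuity give $\lim_dB_d(m+1,s)\le R(\sigma)$ for every $s$. This proves (iii). $\square$

### 5.4 Noise with independent and identically distributed entries

Let $\phi(s)$ be the supremum of the Bayes risks in the two-class problem for one coordinate, over priors with second moment at most $s$. The Bayes risk is concave in the prior, so $\phi$ is concave and nondecreasing, with $\phi(0)=0$.

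Estimating the coordinates of a least favorable sequence separately, and applying Jensen's inequality, gives $R(c)\le\phi(c^2)$. Product priors, the law of large numbers, Lemma 5.1 and right continuity give the reverse inequality. Thus $R(c)/c^2=\phi(c^2)/c^2$ is continuous and nonincreasing, as stated in Remark 4.1.

## 6 Conclusions

The geometric representation determines the limiting angle of the four standard methods, but it leaves much freedom to the best method for a known noise law. For $m=n\ge2$, the constant $\gamma\sigma^2$ can be replaced by any nondecreasing function of the separation between $0$ and $\gamma\sigma^2$, at its continuity points. Moving the classes apart can therefore make their direction harder to estimate. For large separations, the optimal constant for squared error always has the form $a_m/m+a_n/n$, and every nonincreasing nonnegative sequence with $a_1=\sigma^2$ occurs.

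These results concern directions and not misclassification rates. The improved methods know the noise law and search over exponentially many mixture components, so they mark a limit of what is possible and are not proposed for practice. We have not determined which non-monotone functions $\tau$ occur; Theorem 4.1 gives necessary conditions.

## References

Ahlswede, R. (1978). Elimination of correlation in random codes for arbitrarily varying channels. *Z. Wahrsch. Verw. Gebiete*, 44:159–175.

Ahn, J., Marron, J. S., Muller, K. M., and Chi, Y. (2007). The high-dimension, low-sample-size geometric representation holds under mild conditions. *Biometrika*, 94:760–766.

Bolivar-Cime, A. and Cordova-Rodriguez, L. M. (2018). Binary discrimination methods for high dimensional data with a geometric representation. *Commun. Stat. Theory Methods*, 47.

Bolivar-Cime, A. and Marron, J. S. (2013). Comparison of binary discrimination methods for high dimension low sample size data. *J. Multivar. Anal.*, 115:108–121.

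Bustin, R. and Shamai, S. (2013). MMSE of "bad" codes. *IEEE Trans. Inf. Theory*, 59:733–743.

Chang, W., Ahn, J., and Jung, S. (2021). Double data piling leads to perfect classification. *Electron. J. Stat.*, 15:6382–6428.

Cover, T. M. (1972). Broadcast channels. *IEEE Trans. Inf. Theory*, 18:2–14.

Frey, M., Bjelaković, I., and Stańczak, S. (2017). The MAC resolvability region, semantic security and its operational implications. arXiv:1710.02342.

Greenshtein, E. and Park, J. (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. *J. Mach. Learn. Res.*, 10:1687–1704.

Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.

Hall, P., Marron, J. S., and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Statist. Soc. B*, 67:427–444.

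Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 39:752–772.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Ass.*, 58:13–30.

Kagan, A. M., Yu, T., Barron, A., and Madiman, M. (2013). Contribution to the theory of Pitman estimators. arXiv:1302.3238.

Lapidoth, A. (1996). Nearest neighbor decoding for additive non-Gaussian noise channels. *IEEE Trans. Inf. Theory*, 42:1520–1529.

Merhav, N., Guo, D., and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. *IEEE Trans. Inf. Theory*, 56:1400–1416.

Nakayama, Y. (2026). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.

Nakayama, Y., Yata, K., and Aoshima, M. (2017). Support vector machine and its bias correction in high-dimension, low-sample-size settings. *J. Stat. Plan. Inference*, 191:88–100.

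Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16:120–133.

Strasser, H. (1985). *Mathematical Theory of Statistics*. de Gruyter, Berlin.
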